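# On the p-values of John's test for sphericity in ultra-large panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** John's test is known to be dimension-proof: its null limit does not depend on the ratio of the number of units $n$ to the number of periods $T$, and non-normality only shifts it. This paper asks whether the same holds for its small p-values. For fixed-effects panels with sub-Gaussian errors and $n$ of order $T^2$ or larger, we find the logarithmic asymptotics of the null tail at all levels $1\ll u\ll nT$. The normal approximation has the right exponent exactly when $u=o(T)$. For $u=o(n/T)$ the tail is that of a chi-square law, unless the kurtosis $\gamma_4$ exceeds 3, in which case it departs from that law at $u=2T/(\gamma_4-3)$. When $n$ is of order $T^2$, the tail depends on $n/T^2$ for every error law. Exact normal-theory p-values have the right exponent at all levels if and only if the errors are strictly sub-Gaussian. The last result rests on a sharp Hanson–Wright inequality for indefinite matrices.

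## 1 Introduction

Consider the panel regression with individual effects
$$y_{it}=x_{it}'\beta+\mu_i+\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1.1}$$
with a fixed number $k$ of regressors. Let $\Sigma_n$ be the covariance matrix of $\nu_t=(\nu_{1t},\dots,\nu_{nt})'$. The hypothesis of interest is $H_0:\Sigma_n=\sigma_\nu^2I_n$.

The test of John (1971) is a standard choice for this problem, largely because of its stability. Li (2022) emphasizes that, after corrections for the within transformation and for kurtosis, one normal limit serves for all error laws and a wide range of panel shapes. That paper stops short of panels in which $n$ has order $T^2$ or more.

A limit law describes fixed critical values, but not the small p-values that are reported when the test rejects. This paper asks how far into the tail the dimension-proof property extends, and whether kurtosis remains the only relevant feature of the errors. We answer both questions for $n\ge c_0T^2$. The contributions are as follows.

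1. **We determine the null tail for general sub-Gaussian errors.** One formula covers all levels between the central limit scale and the order of the largest possible value of the statistic.
2. **We find where the classical approximations fail.** In particular, kurtosis above 3 changes the exponent of the tail, so no correction of the mean can remove its effect.
3. **We characterize the error laws that share the tail of the normal model.** They are exactly the strictly sub-Gaussian laws.

Section 2 reviews earlier work. Section 3 gives the tail formula, Section 4 applies it to the classical p-values, and Section 5 concludes. Proofs are in the Appendix.

## 2 John's test and earlier tail results

### 2.1 Limiting distributions

For $S_T=T^{-1}\sum_t\nu_t\nu_t'$, John's statistic is $U=n\operatorname{tr}S_T^2/(\operatorname{tr}S_T)^2-1$. John (1972) obtained a chi-square limit for normal errors and fixed $n$. Ledoit and Wolf (2002) showed that $TU-n\to N(1,4)$ for normal errors when $n/T\to c\in(0,\infty)$. For errors with kurtosis $\gamma_4$ the limit is $N(\gamma_4-2,4)$. See Wang and Yao (2013) for that regime and Li and Yao (2016) for $n/T\to\infty$.

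Let $\hat U$ be the same statistic computed from the within residuals $\hat\nu_{it}$. Baltagi, Feng and Kao (2011) found that the residuals add a drift $n/(T-1)$ to $T\hat U$. Li (2022) treated non-normal errors by also subtracting an estimate of the kurtosis. We use both corrections, in the form
$$\hat J=(T-1)\hat U-n-(\hat\gamma_4-2),\qquad \hat\gamma_4=\frac{nT\sum\hat\nu_{it}^4}{(\sum\hat\nu_{it}^2)^2}.\tag{2.1}$$
Note that $(T-1)\hat U-n$ equals $T\hat U-n-n/(T-1)$ multiplied by $(T-1)/T$. The usual reference law for $\hat J$ is $N(0,4)$.

### 2.2 Large deviations

For Gaussian data, $U$ is equivalent to the purity of a random bipartite quantum state. Nadal, Majumdar and Vergassola (2011) computed its large deviations for comparable dimensions by a Coulomb gas method. They found an upper tail driven by one detached eigenvalue.

For symmetric matrices with independent entries, Augeri (2020) treats traces of powers and Neeman, Radin and Sadun (2021) treat cycle counts. The latter paper contains the sub-Gaussian constant and the block construction that we use at the highest levels. Guionnet and Husson (2020) proved that large deviations of the top eigenvalue are universal among strictly sub-Gaussian laws. Fey, van der Hofstad and Klok (2008) studied extreme eigenvalues of sample covariance matrices of small dimension.

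We know of no earlier result on the tail of John's statistic in the present regime, even for raw normal data.

## 3 The null tail

We condition on the regressors. Let $\mathcal X$ be the span of the $k$ time-demeaned regressors, viewed as $T\times n$ matrices. Put
$$\omega=\max\{\|X\|:X\in\mathcal X,\ \|X\|_F\le1\},$$
where $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

**Assumption 1.** The variables $z_{it}=\nu_{it}/\sigma_\nu$ are i.i.d. and independent of the regressors. Their law $F$ is fixed, has mean 0 and variance 1, and satisfies
$$\tau^2:=\sup_{t\ne0}\,2t^{-2}\log\mathbb Ee^{tz_{11}}<\infty .$$

**Assumption 2.** $T\to\infty$ and $n\ge c_0T^2$ for some $c_0>0$. The level $u$ satisfies $u\to\infty$ and $u=o(nT)$.

**Assumption 3.** Either $u=o(n/T)$ or $\omega\to0$.

Always $\tau\ge1$, and $F$ is called *strictly sub-Gaussian* if $\tau=1$. The normal, uniform and Rademacher laws are examples. The largest possible value of $\hat J$ has order $nT$. Assumption 3 allows arbitrary regressors at levels $o(n/T)$. At higher levels it excludes regressors with a strong factor, such as a common trend.

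For a probability law $Q$ on $\mathbb R^p$, let $\mathrm{KL}(Q)$ be its relative entropy with respect to $F^{\otimes p}$, and let $H_Q=\mathbb E_Qzz'-I_p$. Define
$$\phi(s)=s-\log(1+s),\qquad \Psi(h)=\inf\{\mathrm{KL}(Q):p\ge1,\ \|H_Q\|_F\ge h\}.$$
Thus $\Psi(h)$ is the least entropy per unit needed to move the temporal second-moment matrix a distance $h$ from the identity.

**Theorem 3.1.** *Under Assumptions 1–3,*
$$-\log\mathbb P(\hat J\ge u)\ \sim\ \mathcal I(u):=\min_{\substack{a,b\ge0\\a+b=u}}\left\{\frac{T^2}{4}\,\phi\Big(\frac aT\Big)+n\,\Psi\Big(\sqrt{\frac{bT}{n}}\Big)\right\}.\tag{3.1}$$

The first term is the cost of inflating all sample covariances between periods by a common factor. The second is the cost of a change confined to a vanishing fraction of the periods.

The theorem is derived from three propositions. The first describes $\Psi$.

**Proposition 3.1.** *The function $\Psi$ is continuous and nondecreasing, and $\Psi(\sqrt{h_1^2+h_2^2})\le\Psi(h_1)+\Psi(h_2)$. Moreover:*

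*(a) $\Psi(h)\sim h^2/(2v)$ as $h\to0$, where $v=\max\{2,\gamma_4-1\}$.*

*(b) $\Psi(h)\sim h/(2\tau^2)$ as $h\to\infty$.*

*(c) $\Psi(h)\le\phi(h)/2\le h^2/4$ for all $h\ge0$.*

Two consequences are used throughout. First,
$$\mathcal I(u)\asymp R:=\min\{u^2,\ Tu,\ \sqrt{nTu}\}.$$
Second, multiplying the argument of $\phi$, $\Psi$ or $\mathcal I$ by a factor close to one changes the value by a factor close to one, uniformly.

The next proposition removes the regression. Let $Z$ be the $T\times n$ matrix of the $z_{it}$, and let $e=T^{-1/2}(1,\dots,1)'$ and $M=I_T-ee'$. Put
$$H=\frac1nZZ'-I_T,\qquad \Pi A=MAM-\frac{\operatorname{tr}MA}{T-1}M,\qquad J=\frac nT\|\Pi H\|_F^2-T .$$
The map $\Pi$ is an orthogonal projection on the space of symmetric matrices.

**Proposition 3.2.** *Under Assumptions 1–3, for every $L>0$ there are a constant $C$ and events $\mathcal G$, with $\mathbb P(\mathcal G^c)\le e^{-LR}$ eventually, on which*
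$$\|H\|_F^2\le \frac{CT(T+u)}n,\qquad \hat J+\hat\gamma_4=J+o(u),\qquad 0\le\hat\gamma_4\le\frac C{nT}\sum z_{it}^4+o(u).$$
*The $o(u)$ terms are uniform on $\mathcal G$.*

The third proposition explains why the two costs in (3.1) add. For a symmetric matrix $A$ and a vector $z$ with i.i.d. coordinates of law $F$, write
$$q_A=z'Az-\operatorname{tr}A,\qquad K(A)=\log\mathbb Ee^{q_A}.$$
Let $\langle\cdot,\cdot\rangle$ be the trace inner product, and let $\mathcal O$ be the space of symmetric matrices with zero diagonal.

**Proposition 3.3.** *Fix $\lambda>1$ and $L<\infty$. There are constants $c,C$, independent of the dimension, with the following property. If $K(\lambda A)\le L$, $G\in\mathcal O$, $\|G\|\le c$ and $\rho:=\|A\|_F+\|G\|_F\le L$, then*
$$\big|K(A+G)-K(A)-2\langle A,G\rangle-\|G\|_F^2\big|\le C\|G\|\rho^2 .$$

**Remark 3.1.** With $M=I_T$, $T$ in place of $T-1$, and no regressors, the same proof gives (3.1) for the raw statistic $TU-n$. That statistic is unchanged when the data matrix is transposed. For raw data the result therefore also covers $T\ge c_0n^2$ with $n\to\infty$, after exchanging $n$ and $T$.

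## 4 Accuracy of the classical p-values

Call an approximation $p(u)$ *log-correct* if $\log p(u)/\log\mathbb P(\hat J\ge u)\to1$. The normal approximation has exponent $u^2/8$. John's chi-square approximation, with the two dimensions exchanged, refers $\hat J$ to $2\chi_f^2/(T-1)-T$ with $f=T(T-1)/2-1$. Its exponent is asymptotic to $T^2\phi(u/T)/4$.

### 4.1 Levels below $n/T$

Put $s_*=2/(\gamma_4-3)$ if $\gamma_4>3$, and $s_*=\infty$ otherwise.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $u=o(n/T)$. For arbitrary regressors, $-\log\mathbb P(\hat J\ge u)\sim T^2\,\Gamma(u/T)$, where*
$$\Gamma(s)=\begin{cases}\phi(s)/4,&s\le s_*,\\[1mm] \dfrac{\phi(s_*)}4+\dfrac{s-s_*}{2(\gamma_4-1)},&s>s_*.\end{cases}$$
*In this range the chi-square approximation is log-correct if and only if $\limsup u/T\le s_*$. In the whole range of Theorem 3.1, the normal approximation is log-correct if and only if $u=o(T)$.*

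Above $Ts_*$ the exponent is attained by letting one period have an unusually large cross-sectional variance. The threshold need not be remote. For $T=10$ and $\gamma_4=9$ it is about 3.3, close to the nominal 5% critical value, although an asymptotic formula is only indicative at that size.

### 4.2 Levels of order $n/T$ and above

**Theorem 4.2.** *Suppose Assumption 1 holds, $T\to\infty$, $\omega\to0$ and $n/T^2\to\kappa\in(0,\infty)$. For every $s>0$,*
$$-\frac1{T^2}\log\mathbb P(\hat J\ge sT)\to\Gamma_\kappa(s):=\min_{\substack{\sigma,h\ge0\\ \sigma+\kappa h^2=s}}\Big\{\frac{\phi(\sigma)}4+\kappa\Psi(h)\Big\}.$$
*Moreover, $\Gamma_\kappa(s)\sim\sqrt{\kappa s}/(2\tau^2)$ as $s\to\infty$.*

Different values of $\kappa$ thus give different rate functions. For no sub-Gaussian error law is the whole tail dimension-proof.

One could instead use the exact law of $\hat J$ under normal errors, with the same regressors. Denote it by $\mathbb P_N$.

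**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold and $\omega\to0$. Then*
$$\limsup\frac{\log\mathbb P(\hat J\ge u)}{\log\mathbb P_N(\hat J\ge u)}\le1 .$$
*The ratio tends to one for all sequences $1\ll u\ll nT$ if and only if $F$ is strictly sub-Gaussian. In that case $\Psi=\phi/2$, so (3.1) is explicit.*

Normal-theory p-values are therefore never conservative on the logarithmic scale. Sufficiency in Theorem 4.3 comes from the following inequality.

**Proposition 4.1.** *Let $z$ have independent strictly sub-Gaussian coordinates with mean 0 and variance 1, and let $g\sim N(0,1)$. For every symmetric $A$ with $\theta=\|A\|_F<1/2$,*
$$\mathbb E\,e^{z'Az-\operatorname{tr}A}\le\mathbb E\,e^{\theta(g^2-1)}=e^{-\theta}(1-2\theta)^{-1/2}.$$

Equality holds when $z$ is normal and $A$ is positive semidefinite of rank one. For positive semidefinite $A$, the inequality follows from Gaussian linearization, as in Hsu, Kakade and Zhang (2012). The indefinite case, which we need, appears to be new.

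## 5 Conclusion

In panels with $n\ge c_0T^2$ and sub-Gaussian errors, the exponent of the p-value of John's test is dimension-proof and distribution-free at levels $o(T)$. At higher levels that are still $o(n/T)$, it depends on the errors only through their kurtosis. From order $n/T$ onward it depends on the shape of the panel and on the function $\Psi$.

The results concern exponents and do not give relative errors. They do not cover $n=o(T^2)$, errors with heavier tails, or regressors with strong factors at levels of order $n/T$ and above.

## Appendix A. Preliminaries

Constants $c,C$ may depend on $F,k,c_0$ and on auxiliary parameters that are held fixed, but not on $n,T,u$. We write $\operatorname{off}(A)=A-\operatorname{diag}(A)$, and $\|A\|_*$ for the nuclear norm.

**Quadratic forms.** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|q_A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.\tag{A.1}$$
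We also use the standard bounds
$$\|q_A\|_{L^j}\le C_j\|A\|_F,\qquad \|w'z\|_{L^j}\le C_j|w|,\qquad K(A)\le C\|A\|_F^2\ \text{ if }\|A\|\le c .\tag{A.2}$$

**Entropy.** The Gibbs inequality gives
$$\mathrm{KL}(Q)\ge\langle A,H_Q\rangle-K(A).\tag{A.3}$$
For $\|A\|_F=1$ and $h>0$, the entropy form of the Chernoff exponent (Bahadur, 1971) gives
$$\sup_{\theta\ge0}\{\theta h-K(\theta A)\}=\inf\{\mathrm{KL}(Q):\langle A,H_Q\rangle\ge h\}\ge\Psi(h).\tag{A.4}$$
The columns of $Z$ are i.i.d. Chernoff's bound and a $\delta$-net of the unit sphere therefore yield
$$\mathbb P(\langle A,H\rangle\ge h)\le e^{-n\Psi(h)},\qquad \mathbb P(\|H\|_F\ge h)\le(3/\delta)^{T^2}e^{-n\Psi((1-\delta)h)}.\tag{A.5}$$

**Gaussian mixtures.** We use the method of mixtures of Robbins and Siegmund (1970). Let $d=\dim\mathcal O$, which is $T(T-1)/2$ for $T\times T$ matrices. Let $\pi_s$ be the centred isotropic normal law on $\mathcal O$ with variance $s/(2n)$ in each direction. Completing the square gives, for $B\in\mathcal O$,
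$$\int_{\mathcal K}e^{n\langle G,B\rangle-n\|G\|_F^2}\,\pi_s(dG)=(1+s)^{-d/2}\exp\Big\{\frac{ns\|B\|_F^2}{4(1+s)}\Big\}\,\tilde\pi(\mathcal K).\tag{A.6}$$
Here $\tilde\pi$ is $\pi_{s/(1+s)}$ shifted by $sB/(2+2s)$. By the usual bound for Gaussian matrices, $\|G\|\le C\sqrt{sT/n}$ with $\pi_s$-probability tending to one.

## Appendix B. Proof of Proposition 3.1

Monotonicity is clear, and product measures give the subadditivity. Together with $\Psi(0+)=0$, which follows from (a), these imply continuity.

*Part (a).* We have
$$\operatorname{Var}q_A=2\sum_{s\ne t}A_{st}^2+(\gamma_4-1)\sum_tA_{tt}^2\le v\|A\|_F^2 .$$
By (A.2) and Taylor's formula, $K(A)\le v\|A\|_F^2/2+C\|A\|_F^3$ for small $\|A\|_F$. Taking $A=hH_Q/(v\|H_Q\|_F)$ in (A.3) gives $\Psi(h)\ge h^2/(2v)-Ch^3$.

Conversely, one of $z_1^2-1$ and $\sqrt2z_1z_2$ has variance $v$. Call it $q$. It has the form $q_A$ with $\|A\|_F=1$. Choose a bounded centred $\psi$ close to $q$ in $L^2$, and let $Q$ have density $1+\eta\psi$. As $\eta\to0$, we have $\mathrm{KL}(Q)\sim\eta^2\mathbb E\psi^2/2$ and $\|H_Q\|_F\ge\eta\,\mathbb E\psi q$. Letting $\psi\to q$ proves (a).

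*Part (b).* Let $\|A\|_F=\theta<1/(2\tau^2)$. Choose $\lambda>1$ with $2\lambda\theta\tau^2<1$, and let $\lambda^*$ be its conjugate exponent. Put $\eta=c/\lambda^*$, with $c$ from (A.2). Split $A=A_1+A_2+A_3$ according to whether the eigenvalues lie above, inside or below $[-\eta,\eta]$.

Then $q_{A_3}\le\theta^2/\eta$ and $K(\lambda^*A_2)\le C$. The rank of $A_1$ is at most $\theta^2/\eta^2$. With an independent standard normal vector $g$,
$$\mathbb Ee^{\lambda z'A_1z}=\mathbb Ee^{\sqrt{2\lambda}\,g'A_1^{1/2}z}\le\det(I-2\lambda\tau^2A_1)^{-1/2}\le C .$$
Hölder's inequality gives $K(A)\le C_\theta$. Hence $\Psi(h)\ge\theta h-C_\theta$ by (A.3).

Conversely, choose $t_0\ne0$ such that $\log\mathbb Ee^{t_0z_{11}}=\tau_0^2t_0^2/2$ with $\tau_0$ close to $\tau$. Let $F_0$ be the exponential tilt of $F$ with parameter $t_0$, and let $m_0\ne0$ be its mean. Then
$$\mathrm{KL}(F_0)=t_0m_0-\tau_0^2t_0^2/2\le m_0^2/(2\tau_0^2).\tag{B.1}$$
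The law $Q=F_0^{\otimes p}$ has $\|H_Q\|_F\ge pm_0^2-1$ and entropy $p\,\mathrm{KL}(F_0)$. This proves (b).

*Part (c).* Let $\ell$ be the likelihood ratio of $N(0,1+h)$ to $N(0,1)$. The corresponding relative entropy is $\phi(h)/2$. Give $Q$ a density proportional to $\min\{\ell(p^{-1/2}\sum_jz_j),L\}$, and let $p\to\infty$ and then $L\to\infty$. By the central limit theorem and uniform integrability, $\mathrm{KL}(Q)\to\phi(h)/2$ and $\liminf\|H_Q\|_F\ge h$. Continuity of $\Psi$ completes the proof. ∎

## Appendix C. Proof of Proposition 3.2

Let $X_1,X_2,\dots$ be an orthonormal basis of $\mathcal X$, and put $\Delta=\sum_l\langle X_l,Z\rangle X_l$. The standardized residual matrix is $\hat Z=M(Z-\Delta)$. Define
$$\hat\sigma^2=\frac{\|\hat Z\|_F^2}{n(T-1)},\qquad V=\frac{\Delta\Delta'-Z\Delta'-\Delta Z'}n .$$
The matrices $\hat Z\hat Z'$ and $\hat Z'\hat Z$ have the same nonzero eigenvalues, and $\hat Z\hat Z'/n-\hat\sigma^2M=\Pi(H+V)$. Therefore
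$$\hat J+\hat\gamma_4=\frac{n\|\Pi(H+V)\|_F^2}{(T-1)\hat\sigma^4}-T+3.\tag{C.1}$$

Let $\mathcal G$ be the event on which, for all $l$,
$$\|H\|_F^2\le\frac{CT(T+u)}n,\quad \|\Delta\|_F^2\le CR,\quad \|ZX_l'\|_F^2\le C(T+\omega^2R),\quad n|\operatorname{tr}MH|\le C\sqrt{nTR}.$$
For large $C$ we have $\mathbb P(\mathcal G^c)\le e^{-LR}$, for the following reasons.

- The first bound follows from (A.5) and $n\ge c_0T^2$.
- The second follows from the sub-Gaussianity of $\langle X_l,Z\rangle$.
- The third follows from (A.1). The quadratic form has mean $T$, spectral norm at most $\omega^2$ and Frobenius norm at most $\omega\sqrt T$.
- The fourth follows from (A.1) and $R=o(nT)$.

Now work on $\mathcal G$. Since $(T-1)(\hat\sigma^2-1)=\operatorname{tr}MH-\|\Delta\|_F^2/n$ and $R\le u^2$,
$$|\hat\sigma^2-1|\le C\sqrt{R/(nT)}=o\big(u/(T+u)\big).$$
Next, $\|V\|_F\le C(\sqrt{TR}+\omega R)/n$. We use $R\le2Tu^2/(T+u)$, and also $R\le\sqrt{nTu}$ when $u>n/T$. This gives
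$$\sqrt{\frac nT}\,\|V\|_F\le\frac{Cu}{\sqrt{T+u}}\Big\{\sqrt{T/n}+\omega\min\big(1,\sqrt{uT/n}\big)\Big\}=o\Big(\frac u{\sqrt{T+u}}\Big)$$
by Assumption 3. Substitution in (C.1) gives $\hat J+\hat\gamma_4=J+o(u)$.

Finally, $\sum\hat z_{it}^4\le C\sum z_{it}^4+C\|\Delta\|^2\|\Delta\|_F^2$. The last term is at most $C\omega^2R^2$, and
$$\omega^2R^2/(nT)\le\omega^2u\min(1,uT/n)=o(u).\qquad∎$$

## Appendix D. Proof of Proposition 3.3

For $0\le t\le1$, put $A_t=A+tG$, $\Theta=q_{A_t}$ and $m(t)=\mathbb Ee^\Theta\ge1$. Hölder's inequality and (A.2) show that $e^\Theta$ is bounded in $L^{(1+\lambda)/2}$ if $c$ is small. With $w=Gz$,
$$m'(t)=\sum_j\mathbb E[z_jw_je^\Theta].$$

Define
$$l=2\operatorname{off}(A_t)z,\qquad \zeta_j=z_jl_j+A_{jj}(z_j^2-1),\qquad \Theta_j=\Theta-\zeta_j .$$
The variables $w_j,l_j,\Theta_j$ do not depend on $z_j$. Also, $\Theta_j$ is the conditional mean of $\Theta$ given the other coordinates. By Jensen's inequality, $e^{\Theta_j}$ obeys the same bound as $e^\Theta$.

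Let $\rho_j$ be the Euclidean norm of row $j$ of $A_t$, so that $\sum_j\rho_j^2\le\rho^2$. In every fixed $L^r$, we have $w_j=O(\|G\|)$ and $l_j,\zeta_j=O(\rho_j)$. Moreover,
$$|e^\Theta-e^{\Theta_j}|\le|\zeta_j|(e^\Theta+e^{\Theta_j}),\qquad |e^\Theta-e^{\Theta_j}(1+\zeta_j)|\le\zeta_j^2(e^\Theta+e^{\Theta_j}).$$
Write $\gamma_3=\mathbb Ez_j^3$. Integrating out $z_j$ and applying Hölder's inequality to the remainders gives
$$\begin{aligned}\mathbb E[z_jw_je^\Theta]&=\mathbb E[w_j(l_j+\gamma_3A_{jj})e^{\Theta_j}]+O(\|G\|\rho_j^2)\\&=\mathbb E[w_j(l_j+\gamma_3A_{jj})e^{\Theta}]+O(\|G\|\rho_j^2).\end{aligned}$$

Thus $m'(t)=\mathbb E[\Xi e^\Theta]+O(\|G\|\rho^2)$, where $\Xi=w'l+\gamma_3\sum_jA_{jj}w_j$. Its mean is
$$\mathbb E\Xi=2\langle A,G\rangle+2t\|G\|_F^2 .$$
Since $\|G\operatorname{off}(A_t)\|_F\le\|G\|\rho$, (A.2) gives $\Xi-\mathbb E\Xi=O(\|G\|\rho)$ in every fixed $L^r$. Using $|e^\Theta-1|\le|\Theta|(1+e^\Theta)$, we obtain
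$$\mathbb E[(\Xi-\mathbb E\Xi)e^\Theta]=\mathbb E[(\Xi-\mathbb E\Xi)(e^\Theta-1)]=O(\|G\|\rho^2).$$
Hence $m'(t)/m(t)=\mathbb E\Xi+O(\|G\|\rho^2)$. Integration over $[0,1]$ proves the claim. ∎

## Appendix E. Proof of Theorem 3.1

By passing to subsequences, we may assume that $u/T$ and $uT/n$ converge in $[0,\infty]$. Take $L$ in Proposition 3.2 so large that $LR\ge3\mathcal I(u)$. Put $r=T/\sqrt n=O(1)$.

### E.1 Upper bound on the probability

On $\mathcal G\cap\{\hat J\ge u\}$, Proposition 3.2 gives
$$n\|H\|_F^2/T\ge T+u-o(u).\tag{E.1}$$
For a symmetric matrix $A$, a number $s\ge0$ and a set $\mathcal K\subset\mathcal O$, define
$$Y=\int_{\mathcal K}\exp\{n\langle A+G,H\rangle-nK(A+G)\}\,\pi_s(dG).$$
Then $\mathbb EY\le1$, so $\mathbb P(\log Y\ge x)\le e^{-x}$ for every $x$.

**Case $u/T\to\infty$.** Here $T^2=o(R)$ and $\mathcal I(u)\le n\Psi(\sqrt{uT/n})$. The bound follows from (E.1) and (A.5) on letting $\delta\to0$.

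**Case $u/T\to0$.** Here $R=u^2$ eventually. Let $B=\operatorname{off}(H)$. Apply the first bound in (A.5) to nets of size $e^{CT}$ of the rank-one and of the diagonal unit matrices. Outside an event of probability $e^{-LR}$,
$$\|B\|^2+\|\operatorname{diag}H\|_F^2\le C(T+R)/n .$$
With $s=u/T$, (E.1) then gives $n\|B\|_F^2\ge T^2(1+s-o(s))$.

Take $A=0$ and
$$\mathcal K=\{G\in\mathcal O:\|G\|\le C\eta,\ \|G\|_F\le C\sqrt s\,r\},\qquad \eta=s\sqrt{(T+R)/n}+\sqrt{sT/n}.$$
We have $\eta/s=\sqrt{(T+R)/n}+T/\sqrt{un}\to0$. On $\mathcal K$, Proposition 3.3 therefore gives
$$nK(G)=n\|G\|_F^2+O(\eta sT^2)=n\|G\|_F^2+o(u^2).$$
For large $C$ we have $\tilde\pi(\mathcal K)\ge1/2$ in (A.6). Hence $\log Y\ge T^2\phi(s)/4-o(u^2)\ge\mathcal I(u)-o(R)$, as required.

**Case $u\asymp T$.** Here $R\asymp T^2=nr^2$, and $\|H\|_F\le Cr$ on $\mathcal G$.

*Step 1: decomposition of $H$.* Consider the thresholds $\epsilon_j=2^{-j}r$ that lie in $[rT^{-1/4},rT^{-1/8}]$. Let $O_j$ be the spectral part of $\operatorname{off}(H)$ with eigenvalues of modulus greater than $\epsilon_j$. Summing a geometric series for each eigenvalue gives $\sum_j\epsilon_j\|O_j\|_*\le2\|H\|_F^2$. So some $j$ satisfies
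$$\epsilon_j\|O_j\|_*\le Cr^2/\log T,\qquad \operatorname{rank}O_j\le C\sqrt T,\qquad \|O_j\|_F\le Cr.\tag{E.2}$$
Write $H=S+B$ with $S=\operatorname{diag}(H)+\operatorname{off}(O_j)$. Then $B\in\mathcal O$ and $\|B\|\le2\epsilon_j$.

Let $\mathcal S_j$ be the set of all matrices $D+\operatorname{off}(O)$, where $D$ is diagonal with $\|D\|_F\le Cr$ and $O$ is symmetric and satisfies the bounds in (E.2). Uniformly over $S'\in\mathcal S_j$,
$$\langle G,S'\rangle=o(r^2)\quad\text{for }G\in\mathcal O,\ \|G\|\le3\epsilon_j .\tag{E.3}$$
The set $\mathcal S_j$ is parametrized by $O(T^{3/2})$ diagonal entries, eigenvalues and eigenvector coordinates. It therefore contains an $(r/T)$-net, in Frobenius norm, of size at most $\exp(CT^{3/2}\log T)$.

Let $S_0$ be the net point nearest to $S$, and put $h=\|S_0\|_F$. Define $a$ and $b$ by $T+a=n\|B\|_F^2/T$ and $b=nh^2/T$. By (E.1) and (E.3), $a+b\ge u-o(T)$.

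*Step 2: choice of $A$.* Fix a small $\delta>0$. If $h=0$, take $A=0$. Otherwise let $A_0=S_0/h$. By (A.4), there is $\theta_1$ with
$$\theta_1(1-\delta)h-K(\theta_1A_0)\ge(1-\delta)\Psi((1-\delta)h).$$
Put $\theta=\min\{\theta_1,\Psi(h)/(\delta h)\}$, so that $\theta\le h/(4\delta)$. Convexity gives $K(\theta A_0)\le(1-\delta)\theta h$. For either value of the minimum, it follows that
$$\theta h-K(\theta A_0)\ge(1-\delta)\Psi((1-\delta)h).$$
Take $A=(1-\delta)\theta A_0$. This is a bounded multiple of $S_0$, and it satisfies the hypothesis of Proposition 3.3 with $\lambda=1/(1-\delta)$. By convexity again,
$$\langle A,S_0\rangle-K(A)\ge(1-\delta)^2\Psi((1-\delta)h).$$

*Step 3: mixing.* Take $s=\lfloor a_+\rfloor/T$ and $\mathcal K=\{G\in\mathcal O:\|G\|\le3\epsilon_j,\ \|G\|_F\le C'r\}$, with $C'$ large. Proposition 3.3 and (E.3) give, uniformly on $\mathcal K$,
$$\langle A+G,H\rangle-K(A+G)=\langle A,S_0\rangle-K(A)+\langle G,B\rangle-\|G\|_F^2+o(r^2).$$
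In (A.6), the mean of $\tilde\pi$ has spectral norm at most $\epsilon_j$. Its fluctuation has spectral norm $O_p(rT^{-1/2})=o_p(\epsilon_j)$. Hence $\tilde\pi(\mathcal K)\ge1/2$, and
$$\log Y\ge\frac{T^2}4\phi\Big(\frac{a_+}T\Big)+(1-\delta)^2n\Psi((1-\delta)h)-o(T^2)\ge(1-\varepsilon_\delta)\mathcal I(u)-o(T^2),$$
where $\varepsilon_\delta\to0$ as $\delta\to0$.

The parameters of $Y$ are determined by the triple $(j,S_0,s)$, which has only $e^{o(T^2)}$ possible values. A union bound, followed by $\delta\to0$, completes the upper bound.

### E.2 Lower bound on the probability

Fix a small $\delta>0$. We construct a law $\mathbb Q$ for $Z$ and an event of $\mathbb Q$-probability tending to one on which

1. $\log(d\mathbb Q/d\mathbb P)\le(1+\delta)\mathcal I(u)+o(R)$;
2. $\sum z_{it}^4=o(nTu)$;
3. $J\ge(1-2\delta)u-o(u)$ whenever $\mathcal G$ occurs.

A change of measure and Proposition 3.2 then give
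$$\mathbb P(\hat J\ge(1-3\delta)u)\ge e^{-(1+\delta)\mathcal I(u)-o(R)}-e^{-LR}.$$
Replacing $u$ by $u/(1-3\delta)$ and letting $\delta\to0$ proves the bound.

Two observations are needed. First, for symmetric $A$,
$$\|A-\Pi A\|_F^2\le2|Ae|^2+(\operatorname{tr}MA)^2/(T-1).\tag{E.4}$$
Second,
$$\mathcal I(u)\sim n\Psi(\sqrt{uT/n})\quad\text{if }u/T\to\infty.\tag{E.5}$$
Indeed, Proposition 3.1 gives $n\Psi(\sqrt{uT/n})\le aT/4+n\Psi(\sqrt{bT/n})$ whenever $a+b=u$. For every $\eta>0$ we have $aT\le(1+\eta)T^2\phi(a/T)+C_\eta T^2$. Since $T^2=o(R)$, (E.5) follows.

**Case $uT/n\to\infty$.** Put $h=\sqrt{uT/n}$, so that $h\to\infty$ and $h=o(T)$. Take $F_0$ from (B.1) with $\tau^2/\tau_0^2\le1+\delta$. Under $\mathbb Q$, the entries are independent, with law $F_0$ in the first $p=\lceil h/m_0^2\rceil$ periods and law $F$ elsewhere. Properties 1 and 2 follow from the law of large numbers, (B.1), (E.5) and Proposition 3.1(b).

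Let $w$ be the unit vector that is constant on the first $p$ coordinates and zero elsewhere. Then $w'Hw\ge(1-o_p(1))h$. Also $\|ww'-\Pi(ww')\|_F\to0$ by (E.4). On $\mathcal G$ we have $\|H\|_F\le Ch$, so $\|\Pi H\|_F\ge(1-o_p(1))h$. This is property 3.

**Case $u=O(n/T)$.** If $u/T\to\infty$, take $(a,b)=(0,u)$, which is justified by (E.5). Otherwise take a minimizer in (3.1), pass to a subsequence along which $a/u$ converges, and replace a component that is $o(u)$ by zero. Then $a+b\sim u$, $a=O(T)$, and each of $a,b$ is either zero or of order $u$. Put $s=a/T$ and $h=\sqrt{bT/n}$. Note that $a^2+nh^2=O(R)$.

*Step 1: the first $p$ periods.* There are a fixed $p$ and laws $Q_1$ on $\mathbb R^p$, with densities $f_1$ relative to $F^{\otimes p}$, such that
$$\|H_{Q_1}\|_F\ge(1-\delta)h,\qquad \mathrm{KL}(Q_1)\le(1+\delta)\Psi(h),\qquad \|f_1-1\|_{L^2}^2+\operatorname{Var}_{Q_1}\log f_1\le Ch^2 .$$
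If $h\to0$, use the densities $1+\eta\psi$ of Appendix B. If $h$ has a positive limit, truncate and renormalize the density of a nearly optimal law in the definition of $\Psi$. If $b=0$, take $p=0$.

*Step 2: the remaining periods.* Draw $G$ from $\pi_s$ on the zero-diagonal matrices of order $T-p$, conditioned on
$$\|G\|\le C\sqrt{sT/n},\qquad \big|4n\|G\|_F^2-aT\big|\le a\sqrt T .$$
This conditioning event has probability tending to one. If $a=0$, then $G=0$.

Given $G$, let the columns of $Z$ be i.i.d. with density $f=f_1\otimes e^{q_G-K(G)}$. This defines $\mathbb Q$. All estimates below are uniform in $G$. By (A.2),
$$\zeta:=\|f-1\|_{L^2}\le C\sqrt{uT/n}=O(1).$$
Property 2 follows from the Cauchy–Schwarz and Markov inequalities.

*Step 3: the mean.* Let $\bar H=\mathbb E_f\,zz'-I_T$, and let $\bar H_2$ be its lower diagonal block, of order $T-p$. By (A.2), $\|\bar H\|_F\le C\zeta$. For small symmetric $A$, convexity and Proposition 3.3 give
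$$\langle\bar H_2,A\rangle\le K(G+A)-K(G)\le2\langle G,A\rangle+C\|A\|_F^2+C\|G\|\|G\|_F^2 .$$
Taking the supremum over $\|A\|_F=\|G\|^{1/2}\|G\|_F$ shows that $\|\bar H_2-2G\|_F=o(\|G\|_F)$.

Put $D=H_{Q_1}\oplus2G$. Then $\langle\bar H,D\rangle\sim\|D\|_F^2$ and $\|\bar H\|_F\le C\|D\|_F$. Since $p$ is fixed and $\|G\|=O(T^{-1/2}\|G\|_F)$, (E.4) gives $\|D-\Pi D\|_F=o(\|D\|_F)$. Testing $\Pi\bar H$ against $D$ yields
$$n\|\Pi\bar H\|_F^2\ge(1-o(1))\,n\|D\|_F^2\ge(1-o(1))\,T\{a+(1-\delta)^2b\}.\tag{E.6}$$

*Step 4: the fluctuations.* Let $\mathcal P$ be either $\Pi$ or the projection onto the off-diagonal entries of the lower block. For the columns $z_i$ of $Z$, put $\xi_i=\mathcal P(z_iz_i'-I_T)$. Then
$$n\|\mathcal PH\|_F^2=\frac1n\sum_i\|\xi_i\|_F^2+\frac1n\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .$$
For the two projections, $\langle\xi_i,\xi_j\rangle$ equals respectively
$$(z_i'Mz_j)^2-\frac{|Mz_i|^2|Mz_j|^2}{T-1}\qquad\text{and}\qquad\Big(\sum_{t>p}z_{it}z_{jt}\Big)^2-\sum_{t>p}z_{it}^2z_{jt}^2 .$$
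Under $\mathbb P$, (A.2) therefore gives three facts:

- $\|\xi_1\|_F^2$ has mean $T^2+O(T)$ and centred $L^4$ norm $O(T^{3/2})$.
- $\langle\xi_1,\xi_2\rangle$ has $L^4$ norm $O(T)$.
- $\langle\bar H,\xi_1\rangle$ has $L^4$ norm $O(\zeta)$.

Transfer these bounds to the density $f$ by the Cauchy–Schwarz inequality, and apply the variance formula for U-statistics. The result is
$$n\|\mathcal PH\|_F^2=T^2+(n-1)\|\mathcal P\bar H\|_F^2+O_p(T+T^{3/2}\zeta+\sqrt n\,\zeta).\tag{E.7}$$
The remainder is $o_p(uT)$ because $n\ge c_0T^2$. With $\mathcal P=\Pi$, (E.6) and (E.7) prove property 3.

*Step 5: the likelihood ratio.* The first $p$ periods contribute $n\mathrm{KL}(Q_1)+O_p(\sqrt n\,h)$ to $\log(d\mathbb Q/d\mathbb P)$. If $a=0$, nothing else contributes.

Suppose $a>0$, and let $B$ be the off-diagonal part of the lower block of $H$. By Step 3 and (E.7), $n\|B\|_F^2=T^2(1+s)+o_p(aT)$. On the conditioning event, Proposition 3.3 gives
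$$n\big|K(G)-\|G\|_F^2\big|\le Ca^2T/\sqrt{an}=o(a^2).$$
Apply (A.6) with $d=T^2/2+O(T)$ and $\tilde\pi(\mathcal K)\le1$. The remaining periods then contribute at most $T^2\phi(s)/4+o_p(a^2)$. The two contributions together give property 1. ∎

## Appendix F. Proofs for Section 4

### Proof of Theorems 4.1 and 4.2

If $u=o(n/T)$, Proposition 3.1(a) gives $n\Psi(\sqrt{bT/n})\sim bT/(2v)$ uniformly over $0<b\le u$. With $s=u/T$, it follows that
$$\mathcal I(u)\sim T^2\min_{0\le\sigma\le s}\Big\{\frac{\phi(\sigma)}4+\frac{s-\sigma}{2v}\Big\}.$$
Since $\phi'(\sigma)=\sigma/(1+\sigma)$, the minimizer is $\min(s,s_*)$, and the minimum is $\Gamma(s)$. When $s_*$ is finite, the ratio $4\Gamma/\phi$ is bounded away from one on $[s_*+\eta,\infty)$ for every $\eta>0$. This proves the assertion about the chi-square approximation.

If $u=o(T)$, then $u=o(n/T)$ and $T^2\Gamma(u/T)\sim u^2/8$. If $u\ge cT$ along a subsequence, then $\mathcal I(u)\le T^2\phi(u/T)/4\le(1-c')u^2/8$ along it. This proves Theorem 4.1.

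The limit in Theorem 4.2 follows from (3.1) and the continuity of $\Psi$. Taking $\sigma=0$ shows that $\Gamma_\kappa(s)\le(1+o(1))\sqrt{\kappa s}/(2\tau^2)$ as $s\to\infty$. A minimizer therefore has $\sigma=O(\sqrt s)$ and $\kappa h^2\sim s$. Proposition 3.1(b) gives the matching lower bound. ∎

### Proof of Proposition 4.1

Let $z$ be a single strictly sub-Gaussian variable with mean 0 and variance 1. We first show that, for $|a|<1/2$ and all real $w$,
$$\mathbb Ee^{a(z^2-1)+wz}\le\mathbb Ee^{|a|(g^2-1)+wg}=:N.\tag{F.1}$$
For $a\ge0$, this follows from
$$\mathbb Ee^{az^2+wz}=\mathbb Ee^{(\sqrt{2a}\,g+w)z}\le\mathbb Ee^{(\sqrt{2a}\,g+w)^2/2}=\mathbb Ee^{ag^2+wg}.$$

Now let $a=-b<0$. Expanding $\mathbb Ee^{tz}\le e^{t^2/2}$ at $t=0$ shows that $\mathbb Ez^3=0$. Let $\ell$ be the affine function that agrees with $x\mapsto e^{wx}$ at $x=\pm1$. Convexity gives $(z^2-1)(e^{wz}-\ell(z))\ge0$, while $\mathbb E(z^2-1)\ell(z)=0$. Hence
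$$\mathbb E(1-z^2)e^{wz}\le0.\tag{F.2}$$

We next use a majorant of the kind found in the proof of Bennett's inequality. Put
$$\gamma=\frac{\sinh b-be^{-b}}{be^b-\sinh b}.$$
Both the numerator and the denominator are positive, and $\gamma\le1$ because $\sinh b\le b\cosh b$. Define
$$D(x)=(1-\gamma)\cosh b+(1+\gamma)x\sinh b+\gamma e^{-bx}-e^{bx}.$$
Then $D(1)=D(-1)=D'(-1)=0$ and $D'''<0$. Hermite interpolation gives $D(x)=D'''(\xi)(x+1)^2(x-1)/6$ for some $\xi$. Thus $D(x)\ge0$ for $x\le1$.

Take $x=1-z^2$, multiply by $e^{wz}$ and take expectations. By (F.2) and the case $a\ge0$,
$$\mathbb Ee^{b(1-z^2)+wz}\le(1-\gamma)e^{w^2/2}\cosh b+\gamma N .$$
Let $k_0(\theta)=-\theta-\frac12\log(1-2\theta)=\sum_{j\ge2}(2\theta)^j/(2j)$. Then
$$N=\exp\Big\{k_0(b)+\frac{w^2}{2(1-2b)}\Big\}\ge e^{b^2+w^2/2}\ge e^{w^2/2}\cosh b .$$
This proves (F.1).

Return to the vector case. Use (F.1) to replace the coordinates by independent normal variables one at a time, conditioning on the others. Let $\tilde A$ be $A$ with its diagonal entries replaced by their absolute values, and let $\lambda_j$ be the eigenvalues of $\tilde A$. The power series of $k_0$ gives
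$$\log\mathbb Ee^{z'Az-\operatorname{tr}A}\le\sum_jk_0(\lambda_j)\le k_0(\|\tilde A\|_F)=k_0(\|A\|_F).\qquad∎$$

### Proof of Theorem 4.3

If $\tau=1$, Proposition 4.1 and (A.3) give
$$\Psi(h)\ge\sup_{0\le\theta<1/2}\{\theta h-k_0(\theta)\}=\phi(h)/2 .$$
By Proposition 3.1(c), equality holds. This applies in particular to the normal law. Theorem 3.1 then shows that the ratio of logarithms tends to one for every strictly sub-Gaussian $F$.

For general $F$, the inequality $\Psi\le\phi/2$ gives the bound on the upper limit. Finally, take $n/T\ll u\ll nT$. By (E.5) and Proposition 3.1(b), the ratio tends to $1/\tau^2$, which equals one only if $\tau=1$. ∎
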